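# A specification test and a consistent estimator for data-mined instrumental variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies instrumental variable regression when the reported instruments, whose number is proportional to the sample size $n$, were chosen by an undisclosed search of the first stage. No test based on the first stage alone can then certify their relevance. We show that the studentized difference between two-stage least squares (2SLS) and ordinary least squares (OLS) can, and that it has an exact $t$ distribution under irrelevance. Combining this difference with the Sargan statistic gives a closed-form estimator that needs no knowledge of the search. If the regressor is endogenous and the search retains the relevant instruments, the estimator is consistent whenever the concentration parameter dominates $\sqrt n$, which is also the threshold without a search. We prove that its rate is optimal, including its dependence on any signal that the search discards, and that it attains the local power bound in a least favourable model. We also give an identification-robust confidence set that is bounded exactly when 2SLS and OLS differ significantly.

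## 1 Introduction

Researchers with many candidate instrumental variables (IV) often keep those that best predict the endogenous variable, and readers see only the ones that were kept. One strand of the literature documents the damage. Screening on first-stage fit can worsen IV estimates (Hall et al., 1996), and machine-selected first stages can leave biases comparable to that of OLS (Angrist and Frandsen, 2022). The usual many-instrument corrections (Nagar, 1959; Bekker, 1994; Chao and Swanson, 2005) do not address this, since they remove only the overfitting caused by instruments fixed in advance.

A second strand offers remedies. These include sample splitting (Angrist and Krueger, 1995), Lasso penalties large enough to limit false selections (Belloni et al., 2012), conditioning on the selection event (Bi et al., 2020), and randomized selection (Ma et al., 2023). Each requires the analyst to know or control the selection rule.

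Assessing instrument strength meets the same difficulty. The pre-tests of Stock and Yogo (2005) and Mikusheva and Sun (2022) measure first-stage fit, which is what a search inflates. Huang, Wang and Yao (2023, hereafter HWY2023) instead judge many instruments by the difference between 2SLS and OLS. They do not consider selection, but their statistic uses the outcome, which a first-stage search never sees. This raises a natural question. *Does the difference between 2SLS and OLS survive an unknown search, and can it be used to undo one?*

We answer both parts affirmatively, for a single endogenous variable and under the conditions of Section 2. Let $T$ be the studentized difference, $S$ the Sargan statistic and $K$ the number of reported instruments. We show that $T$ gives an exact test of irrelevance after the search, and our main results concern the estimator

$$\tilde\beta=\hat\beta^{2SLS}+\frac{S-K}{T^2}\big(\hat\beta^{2SLS}-\hat\beta^{OLS}\big).\tag{1}$$

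Let $s_n$ be the order of the concentration parameter and $\delta_n$ the norm of the discarded signal. The error of $\tilde\beta$ is $O_p(\sqrt n(1+\delta_n)/s_n)$, and no estimator improves this rate. For $\delta_n=0$, consistency requires only $s_n/\sqrt n\to\infty$, a condition that Mikusheva and Sun (2022) prove necessary even without a search. To our knowledge, no earlier estimator reaches this threshold when both the selection rule and the discarded candidates are unknown.

Several ingredients have precedents. The statistic $T$ is a version of the exogeneity statistic of Wu (1973) and Hausman (1978). Doko Tchatoka and Dufour (2020) show that its null law under exogeneity needs no first-stage model. We use the same conditioning argument, and the idea of rotation tests (Langsrud, 2005), under the different null of irrelevance. Barry et al. (2021) use the fact that the instrument coefficients in a regression of the outcome on the regressor and the instruments are proportional to the first-stage coefficients. They regress the former on estimates of the latter, which a search contaminates. We run the regression in the opposite direction, in the spirit of the reverse estimator of Hahn and Hausman (2002), whose connection with the Sargan statistic is due to Lee and Okui (2012).

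Section 2 sets up the model. Section 3 develops the test, the estimator, the confidence set and the lower bounds. Section 4 treats marginal screening, which may discard much of the signal, and Section 5 concludes. Proofs are in the Appendix.

**Notations.** We write $P$ for the projection on the columns of $Z$, $M=I-P$, and $M_Y=I-YY'/Y'Y$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $x_+=\max(x,0)$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\chi^2_c(1)$ is the upper $c$ quantile of the $\chi^2_1$ law.

## 2 Model and assumptions

The outcome $y$ and the endogenous variable $Y$ are $n$-vectors satisfying

$$y=Y\beta+u,\qquad Y=\mu+V,\qquad \mu=W\pi,$$

where $W$ is an $n\times N$ pool of valid candidate instruments. A *search* is a measurable rule $Z=\zeta(Y,W,\xi)$, with $\xi$ an independent randomization, that returns an $n\times K$ matrix of rank $K\le n-2$. It may select columns of $W$ or construct new ones. We observe $(y,Y,Z)$ and know nothing about $W$, $N$ or $\zeta$.

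Put $\sigma_V^2=\mathrm{Var}(V_i)$, $\gamma=\mathrm{Cov}(V_i,u_i)/\sigma_V^2$, $e=u-\gamma V$, $\sigma^2=\mathrm{Var}(e_i)$ and $\theta=\beta+\gamma$. Then

$$y=\theta Y-\gamma\mu+e.\tag{2}$$

Let $A=Y'PY$, $B=Y'MY$ and $R^2=A/(A+B)$.

**Assumption 1.** (a) $K/n\to\alpha\in(0,1)$. (b) $\mu'\mu=s_n(1+o_p(1))$ for a nonrandom $s_n=O(n)$. (c) For some $c_0>0$, $c_0\le R^2\le1-c_0$ with probability tending to one. (d) $\|M\mu\|=O_p(\delta_n)$ for a nonrandom $\delta_n=O(\sqrt n)$.

**Assumption 2.** The pairs $(V_i,u_i)$ are i.i.d. and independent of $(W,\xi)$. They have mean zero, bounded fourth moments and a covariance matrix converging to a nonsingular limit. In addition, one of the following holds.

- (I) $E(e_i\mid V_i)=0$, $E(e_i^2\mid V_i)=\sigma^2$, and $E(e_i^4\mid V_i)$ is bounded.
- (II) The rows of $W$ are i.i.d. centred normal with any covariance, and $Z=W\Xi$, where $\Xi$ is a function of $(W'W,W'Y,Y'Y,\xi)$.

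Case (I) includes normal errors and allows every search. Case (II) allows general errors. It includes marginal screening, forward selection, best subsets and the Lasso path. Parameters may drift with $n$, and we call $Y$ *endogenous* if $\lim\gamma\ne0$.

The search is *covering* if $M\mu=0$ with probability tending to one, so that $\delta_n=0$. This holds when the relevant instruments are reported together with any number of mined irrelevant ones, and we need not know which are which. It is the sure screening property of Fan and Lv (2008).

## 3 The new test and estimator

### 3.1 Exact distribution of the difference between 2SLS and OLS

The regression of $y$ on $(Y,Z)$ supplies everything we need. Define

$$\hat\theta=\frac{Y'My}{B},\qquad r=y-\hat\theta Y,\qquad \hat\sigma^2=\frac{r'Mr}{n-K-1},$$

$$D=Y'Pr,\qquad J=r'Pr-K\hat\sigma^2,\qquad L=A+A^2/B.$$

Since $Y'Mr=0$, we have $\hat\beta^{2SLS}=\hat\theta+D/A$ and $\hat\beta^{OLS}=\hat\theta+D/(A+B)$. Their difference is $D/L$, and we set

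$$T=\frac{\sqrt L\,(\hat\beta^{2SLS}-\hat\beta^{OLS})}{\hat\sigma}=\frac{D}{\hat\sigma\sqrt L}.$$

**Theorem 1.** *Let Assumption 2 hold. Suppose that, almost surely, $0<R^2<1$ and $M_Yy\neq0$.*

*(a) If $\mu=0$, and either the errors are normal or case (II) holds, then $T\sim t_{n-K-1}$.*

*(b) Suppose a test has level $c$ under $\mu=0$ for all normal errors and all searches. Consider any alternative with normal errors and i.i.d. centred normal $\mu_i$. The power is at most $c$ if the test does not use $y$, or if $\gamma=0$.*

The difference between 2SLS and OLS says nothing about strength when $\gamma=0$. Part (b) shows that, once a search is allowed, every valid test shares this limitation.

### 3.2 Consistent estimation

By (2), $r$ is close to $-\gamma\mu+e$. It is thus a noisy copy of the optimal instrument whose noise the search has not seen. The search also cannot alter the relation $\mu'Y\approx\mu'\mu$. We therefore expect $D\approx-\gamma s_n$ and $J\approx\gamma^2s_n$, and define

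$$\tilde\beta=\hat\theta+J/D,\qquad \tilde s=D^2/J.$$

Let $\hat u=y-Y\hat\beta^{2SLS}$ and $S=\hat u'P\hat u/\hat\sigma^2$. Then $J=D^2/A+\hat\sigma^2(S-K)$, which gives (1).

For comparison, put $k=K/(n-K-1)$ and $G=P-kM$, so that $J=r'Gr$. The bias-corrected 2SLS estimator is

$$\hat\beta^{B2SLS}=\frac{Y'Gy}{Y'GY}=\hat\theta+\frac{D}{A-kB}.\tag{3}$$

The quantity $x_n=A-kB-s_n$ measures the spurious fit created by the search.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $Y$ be endogenous, and suppose $\rho_n=\sqrt n(1+\delta_n)/s_n\to0$.*

*(a) $\tilde\beta-\beta=O_p(\rho_n)$, $\tilde s/s_n\overset p\to1$ and $|T|\overset p\to\infty$.*

*(b) If $x_n/s_n\overset p\to x\in[0,\infty]$, then $\hat\beta^{B2SLS}=\theta-\gamma/(1+x)+o_p(1)$. In particular, it is inconsistent when $x>0$.*

With strong instruments, $s_n\asymp n$, consistency needs only $\|M\mu\|^2=o_p(n)$.

**Remark 1.** The order of $s_n$, which HWY2023 set out to determine, can be read from $\tilde s$. It cannot be read from the significance of $T$, which also diverges when $\sqrt n\ll s_n\ll n$, even without a search. For an endogenous regressor, the centred limit in their Theorem 2(a) therefore does not extend to that range.

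**Remark 2.** In case (I), Theorem 2(a) holds without constant conditional variance if $\max_iP_{ii}$ stays away from one and $J$ is computed with the jackknife matrix $G=I-\mathrm{diag}(M)^{-1}M$ of Angrist et al. (1999). See the proof of Lemma 2.

### 3.3 Limiting distribution and variance estimation

For a hypothesized value $b$, let $Q(b)=J+(\hat\theta-b)D=D(\tilde\beta-b)$ and

$$\hat v(b)=\hat\sigma^2\Big[(\hat\theta-b)^2A+\frac{\{(\hat\theta-b)A+D\}^2}{B}\Big]+\frac{2\hat\sigma^4Kn}{n-K}+\frac{J_+}{n}\Big(\frac{J^2\,Y'Y}{\max(D^2,\hat\sigma^2L)}-J\Big)_+.$$

At $b=\beta$ this estimates

$$v_n=\gamma^2\sigma^2\Big[A+\frac{(A-s_n)^2}{B}\Big]+\frac{2\sigma^4Kn}{n-K}+\gamma^4\sigma_V^2s_n.$$

Following Fieller (1954), set $\mathcal C=\{b:Q(b)^2\le\chi_c^2(1)\,\hat v(b)\}$.

**Assumption 3.** (a) The search is covering. (b) Either $s_n/n\to0$, or $R^2$ converges in probability to a constant. (c) In case (I), either the errors are normal, or $\sum_i(P_{ii}-K/n)^2=o_p(n)$ and $\max_i(|(PY)_i|+|\mu_i|)=o_p(\sqrt n)$.

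**Theorem 3.** *Let Assumptions 1–3 hold.*

*(a) Whatever the strength $s_n$ and the endogeneity $\gamma$, $Q(\beta)/\sqrt{\hat v(\beta)}\overset d\to N(0,1)$. Hence $\Pr(\beta\in\mathcal C)\to1-c$.*

*(b) $\mathcal C$ is a bounded interval if and only if $T^2>\chi^2_c(1)$.*

*(c) If $Y$ is endogenous and $s_n/\sqrt n\to\infty$, then $|\gamma|s_n(\tilde\beta-\beta)/\sqrt{v_n}\overset d\to N(0,1)$.*

By (b), the difference between 2SLS and OLS plays the role for $\mathcal C$ that the first-stage $F$ statistic plays for the Anderson–Rubin set.

### 3.4 Optimality

Fix $R_0\in(0,1)$. Section A.4 constructs a covering search that pads $\mu$ with mined instruments so that $R^2=R_0$. A *normal model* consists of this search, normal errors and i.i.d. $\mu_i\sim N(0,s_n/n)$. Write $\omega=\sigma_V^2+s_n/n$ and $h=s_n/(n\omega)$. Another sequence of normal models is *nearby* if its error covariance has the same limit and its strength is $s_n(1+o(1))$.

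**Theorem 4.** *Consider normal models with fixed $\beta$, endogenous $Y$, $s_n/\sqrt n\to\infty$ and $\lim h<R_0$. Let $v=\operatorname{plim}v_n/n$.*

*(a) Fix $t\ne0$ and put $b_n=\beta+t\sqrt{nv}/(|\gamma|s_n)$. Suppose a test rejects with probability at most $c+o(1)$ under every nearby sequence with coefficient $b_n$. Then its power at the true model is at most $\Phi(|t|-\Phi^{-1}(1-c))+o(1)$. The one-sided test based on $|D|(\tilde\beta-b_n)/\sqrt{\hat v(b_n)}$ attains this bound.*

*(b) If $\sqrt n\,\delta_n/s_n\to0$, there is a second model satisfying Assumptions 1 and 2 with these $s_n$ and $\delta_n$ in which $(y,Y,Z)$ has exactly the same law. Its coefficient differs from $\beta$ by a quantity of exact order $\sqrt n\,\delta_n/s_n$.*

*Consequently, no estimator has error $o_p(\rho_n)$ throughout the models of Theorem 2.*

**Remark 3.** The price of robustness is explicit. Suppose there was no search, the errors are normal and $\sqrt n\ll s_n\ll n$. Limited information maximum likelihood then has asymptotic variance $K\sigma^2\sigma_V^2/\{(1-\alpha)s_n^2\}$ (Hansen et al., 2008). By Theorem 3(c), that of $\tilde\beta$ is larger by the factor $(2-\varrho^2)/\varrho^2$, where $\varrho=\mathrm{corr}(u_i,V_i)$. Standard errors are multiplied by 1.21 at $\varrho=0.9$ and by 2.65 at $\varrho=0.5$.

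### 3.5 Test procedure

**Step 1:** Regress $y$ on $(Y,Z)$ to obtain $\hat\theta$ and $\hat\sigma^2$, and compute $T$ and $S$.

**Step 2:** Reject irrelevance if $|T|$ exceeds the two-sided $t_{n-K-1}$ critical value.

**Step 3:** Report $\mathcal C$ in either case, together with $\tilde\beta$ and $\tilde s$ when $\mathcal C$ is bounded.

## 4 An illustration: Marginal screening

The loss in Theorem 4(b) is a worst case, and more can be said for a common rule. Let the errors be normal and the rows of $W$ be i.i.d. $N(0,I_N)$, with $K/n\to\alpha\in(0,1)$, $K\le N=O(n)$ and $s_n=n\|\pi\|^2=O(n)$. Let $\mathcal I$ index the $K$ largest entries of $W'Y$ in absolute value, and let $Z$ consist of the corresponding columns. We impose no condition on the discarded signal.

**Theorem 5.** *(a) Suppose $s_n=o(n)$ and $K/N\to p\in(0,1)$. Then $\hat\beta^{B2SLS}-\hat\beta^{OLS}\overset p\to0$, and with $\nu\sim N(0,1)$,*

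$$F=\frac{A/K}{B/(n-K)}\overset p\to E\{\nu^2\mid|\nu|>\Phi^{-1}(1-p/2)\}.$$

*(b) Suppose $Y$ is endogenous and $s_n/\sqrt n\to\infty$. With $f_n=n\|\pi_{\mathcal I}\|^2/(\pi_{\mathcal I}'Z'Y)$,*

$$\tilde\beta-\hat\beta^{OLS}=f_n(1+o_p(1))(\beta-\hat\beta^{OLS}),\qquad \hat\beta^{2SLS}-\hat\beta^{OLS}=f_n^*(\tilde\beta-\hat\beta^{OLS}).$$

*Both $f_n$ and $f_n^*$ are positive with probability tending to one and are at most $1+o_p(1)$.*

*(c) If, in (b), $\pi$ has $o(s_n)$ nonzero entries, then $\tilde\beta-\beta\overset p\to0$.*

By (a), keeping one in a thousand pure-noise candidates gives $F\to12.7$, which passes the usual rule of thumb. The test $T$ keeps its exact size in this design. By (b), for dense and sparse first stages alike, OLS, 2SLS, $\tilde\beta$ and $\beta$ lie asymptotically in that order. The correction (1) moves towards the truth and does not overshoot it.

## 5 Conclusion

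An unknown first-stage search removes the evidential value of first-stage fit, but the difference between 2SLS and OLS remains a valid test of relevance. Together with the Sargan statistic, it recovers the coefficient and the concentration parameter after a covering search, at the same strength threshold as without a search.

The results do not cover searches that use the outcome, or invalid instruments. When a dense first stage is screened, Theorem 5 gives a bound on $\beta$ and not a consistent estimate. With several endogenous variables, $r$ reveals only one combination of the optimal instruments, so the method supplies only one moment condition.

## Appendix A Proofs of main results

Let $\mathcal F$ be the $\sigma$-field generated by $(V,W,\xi)$. Under Assumptions 1 and 2, $\mu'V=O_p(\|\mu\|)$ and $Y'Y=s_n+n\sigma_V^2+o_p(n)$. Hence $A$, $B$, $L$ and $v_n$ lie between two positive multiples of $n$ with probability tending to one. Also $\|G\|=O(1)$, $\mathrm{tr}\,G=-k$ and $\mathrm{tr}\,G^2=Kn/(n-K)+O(1)$.

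### A.1 Proof of Theorem 1

We first reduce case (II) to normal noise. Let $P_0$ project on $\mathrm{span}(\mu,V)$ and let $M_0=I-P_0$.

**Lemma 1.** *In case (II), the joint law of any rotation-invariant functions of $(\mu,V,e,Z)$ is unchanged when $e$ is replaced by*

$$e^*=P_0e+\varsigma M_0g,\qquad\varsigma=\|M_0e\|/\|M_0g\|,$$

*where $g\sim N(0,\sigma^2I)$ is independent of everything else. Moreover, $\|P_0e\|=O_p(1)$, $\varsigma=1+O_p(n^{-1/2})$ and $\|e^*-g\|=O_p(1)$.*

*Proof.* Draw $O$ uniformly from the orthogonal matrices fixing $\mu$ and $V$. By normality, $W=\mu d'+W_\perp$ for a fixed vector $d$, where $W_\perp$ has i.i.d. centred normal rows and is independent of $(\mu,V,e)$. So $OW$ and $W$ have the same law given $(\mu,V,e)$.

Replacing $W$ by $OW$ leaves $\Xi$ unchanged and turns $Z$ into $OZ$. Thus $(\mu,V,e,Z)$ has the law of $(\mu,V,e,OZ)$, which is a rotation of $(\mu,V,O'e,Z)$. Given $(\mu,V,e,Z)$, the vector $O'e$ has the law of $e^*$.

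Both $\mu'e/\|\mu\|$ and $V'e/\|V\|$ are $O_p(1)$, and the cosine between $\mu$ and $V$ tends to zero; terms involving $\mu$ are omitted if $\mu=0$. This bounds $P_0e$. Since $e'e$ and $g'g$ both equal $n\sigma^2+O_p(\sqrt n)$, the other two bounds follow. ∎

*Proof of Theorem 1.* (a) With $\mu=0$ and normal errors, $y=\theta Y+e$ with $e$ independent of $(Y,Z)$. Then $D=\{PY-(A/B)MY\}'e$. The vector in braces has squared norm $L$ and lies in $\mathrm{span}(Y,Z)$, while $r'Mr$ is the squared norm of the component of $e$ orthogonal to that span. Hence $T\sim t_{n-K-1}$ given $(Y,Z)$.

Given $(Y,Z)$, the statistic $T$ depends on $y$ only through the direction of $M_Yy$. In case (II), Lemma 1 replaces $M_Yy$ by $\varsigma M_Yg$, so the same law results.

(b) Under the alternative, the $Y_i$ are i.i.d. $N(0,\omega)$ for some $\omega$. Consider the null model with $\sigma_V^2=\omega$, $\gamma=0$ and the same $\beta$ and $\sigma^2$, whose search draws $Z$ from the alternative's conditional law given $Y$. The law of $(Y,Z)$ is the same in both models. If the alternative has $\gamma=0$, then in both $y=\beta Y+e$ with $e$ independent of $(Y,Z)$, so the laws of $(y,Y,Z)$ also agree. ∎

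### A.2 Proof of Theorem 2

**Lemma 2.** *Under Assumptions 1 and 2, $\varepsilon=\hat\theta-\theta$ and $\hat\sigma^2-\sigma^2$ are $O_p((1+\delta_n)/\sqrt n)$, and*

$$D=-\gamma\mu'\mu+O_p(\sqrt n(1+\delta_n)),\qquad J=\gamma^2\mu'\mu+O_p(\sqrt n(1+\delta_n)).$$

*Proof.* Take $g=e$ in case (I), and use Lemma 1 in case (II). In both cases

$$y=\theta Y-\gamma P\mu+g+w_1,\qquad\|w_1\|=O_p(1+\delta_n).$$

Given $\mathcal F$, the $g_i$ are independent with mean zero, variance $\sigma^2$ and bounded fourth moments. So $a'g=O_p(\|a\|)$ for any $\mathcal F$-measurable $a$. Computing conditional means and variances also gives $g'Gg=O_p(\sqrt n)$ and $g'Mg=(n-K)\sigma^2+O_p(\sqrt n)$.

It follows that $\varepsilon=Y'M(g+w_1)/B$ has the stated order. Therefore

$$r=-\gamma P\mu+g+w_2,\qquad w_2=w_1-\varepsilon Y,\qquad\|w_2\|=O_p(1+\delta_n),$$

which gives the claim for $\hat\sigma^2$.

For $D=Y'r$, use $\mu'PY=\mu'\mu+\mu'V-(M\mu)'Y$. For $J=r'Gr$, use $GP\mu=P\mu$ and $\|P\mu\|^2=\mu'\mu+O_p(\delta_n^2)$. The cross term between $P\mu$ and $g$ is $O_p(\sqrt n)$, and by Cauchy–Schwarz every term involving $w_2$ is $O_p(\sqrt n(1+\delta_n))$.

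The argument for $J$ uses only $GP=P$, $\|G\|=O_p(1)$ and $E(g'Gg\mid\mathcal F)=O_p(1)$. The matrix of Remark 2 has zero diagonal, so it has these properties under heteroskedasticity. ∎

*Proof of Theorem 2.* Lemma 2 gives

$$D=-\gamma\mu'\mu(1+O_p(\rho_n)),\qquad J=\gamma^2\mu'\mu(1+O_p(\rho_n)).$$

Since $s_n=O(n)$, we also have $\varepsilon=O_p(\rho_n)$. Hence $\tilde\beta=\theta-\gamma+O_p(\rho_n)$ and $\tilde s/s_n\overset p\to1$. Also $|T|\overset p\to\infty$, because $\hat\sigma^2L=O_p(n)$. Part (b) follows from (3). ∎

### A.3 Proof of Theorem 3

**Lemma 3.** *Let $a$ and a symmetric $G$ be nonrandom, with $a'a=O(n)$, $\|G\|=O(1)$, $\mathrm{tr}\,G=O(1)$ and $\mathrm{tr}\,G^2\asymp n$. Let the $g_i$ be independent with mean zero, variance $\sigma^2$ and bounded fourth moments. Suppose that $g$ is normal, or that $\max_i|a_i|=o(\sqrt n)$ and $\sum_iG_{ii}^2=o(n)$. Then*

$$\frac{a'g+g'Gg}{(\sigma^2a'a+2\sigma^4\mathrm{tr}\,G^2)^{1/2}}\overset d\to N(0,1).$$

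*Proof.* Take $\sigma=1$. For normal $g$, rotate so that $G=\mathrm{diag}(\lambda_j)$. The log characteristic function of the numerator at $\tau=O(n^{-1/2})$ is

$$-\frac12\sum_j\Big\{\log(1-2i\tau\lambda_j)+\frac{\tau^2a_j^2}{1-2i\tau\lambda_j}\Big\}=-\frac{\tau^2}2(a'a+2\,\mathrm{tr}\,G^2)+O(n^{-1/2}).$$

Under the second set of conditions, $\sum_iG_{ii}g_i^2=o_p(\sqrt n)$ whether or not $g$ is normal. What remains is a multilinear polynomial of degree two with variance of exact order $n$. The squared coefficients involving $g_i$ sum to at most $a_i^2+4\|G\|^2=o(n)$.

We now use Theorem 2.1 of Mossel et al. (2010). It concerns a unit-variance multilinear polynomial of bounded degree in independent standardized variables with bounded third absolute moments. If the largest such sum of squared coefficients tends to zero, replacing the variables by standard normals changes the distribution function by $o(1)$. The normal case then applies. ∎

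*Proof of Theorem 3.* In case (II), $e$ stands for $e^*$ up to and including (4). On the event $M\mu=0$, we have $\varepsilon=Y'Me/B=O_p(n^{-1/2})$ and $r=-\gamma\mu+e-\varepsilon Y$. Since $Y'Ge$ and $Y'Pe$ are $O_p(\sqrt n)$,

$$J=\gamma^2\mu'\mu-2\gamma\mu'e+e'Ge+2\gamma\varepsilon\mu'Y+O_p(1),\qquad D=-\gamma\mu'Y+Y'Pe-\varepsilon A.$$

Substitution in $Q(\beta)=J+(\gamma+\varepsilon)D$ yields

$$Q(\beta)=-\gamma^2\mu'V+\gamma a'e+e'Ge+O_p(1),\qquad a=PY-2\mu-\frac{A-\mu'Y}{B}MY.\tag{4}$$

Here

$$a'a=A-4\mu'V+(A-\mu'Y)^2/B=A+(A-s_n)^2/B+o_p(n).$$

It suffices to consider subsequences along which $s_n/n\to\kappa$.

*Case (I).* We have $G_{ii}=(1+k)\{P_{ii}-K/(n-1)\}$ and $\max_i|V_i|=o_p(\sqrt n)$. By Assumption 3(c), Lemma 3 therefore applies to $\gamma a'e+e'Ge$ conditionally on $\mathcal F$.

If $\kappa=0$, the term $\mu'V$ is $o_p(\sqrt n)$. If $\kappa>0$, Assumption 3(b) makes the conditional variance divided by $n$ converge to a constant. The conditional limit is then independent of the $\mathcal F$-measurable variable $\mu'V/\sqrt n$, which tends to $N(0,\kappa\sigma_V^2)$ by normality or by Lindeberg's theorem. In either case $Q(\beta)/\sqrt{v_n}\overset d\to N(0,1)$.

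*Case (II).* Direct calculation gives $(a+\mu)'\mu=\mu'V$ and $(a+\mu)'V=-\mu'V$, so $\|P_0(a+\mu)\|=O_p(1)$. Hence

$$a'e^*=-\mu'e+a'M_0g+O_p(1),\qquad\|M_0a\|^2=a'a-s_n+o_p(n).$$

The vector $e^*-\varsigma g$ lies in the range of $P_0$ and has norm $O_p(1)$, and $\|P_0Gg\|=O_p(1)$. So $e^{*\prime}Ge^*=g'Gg+O_p(1)$, and (4) becomes

$$Q(\beta)=-\gamma\mu'u+\gamma a'M_0g+g'Gg+O_p(1).$$

Argue as in case (I), now conditioning on $(\mathcal F,e)$. Lindeberg's condition holds for $\mu'u$ because the $\mu_i$ are i.i.d. normal. Since $\mathrm{Var}(u_i)=\gamma^2\sigma_V^2+\sigma^2$, the total variance is again $v_n+o_p(n)$.

*Variance estimation.* Let $b-\beta\to0$. By Lemma 2, the first two terms of $\hat v(b)$ equal those of $v_n$ up to $o_p(n)$. For the third terms, pass to a subsequence of one of two kinds.

- If $|\gamma|s_n=O(\sqrt n)$, then $J=O_p(\sqrt n)$ and both third terms are $O_p(\sqrt n)$.
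- If $|\gamma|s_n/\sqrt n\to\infty$, the maximum in $\hat v(b)$ equals $D^2$ with probability tending to one. Also $J/D=-\gamma+o_p(1)$ and $J=\gamma^2s_n+o_p(n)$, so the third term is $\gamma^4\sigma_V^2s_n+o_p(n)$.

Thus $\hat v(b)/v_n\overset p\to1$, which proves (a).

For (b), $Q(b)^2-\chi_c^2(1)\hat v(b)$ is a polynomial of degree at most two in $b$, with coefficient $\hat\sigma^2L\{T^2-\chi^2_c(1)\}$ on $b^2$. It is negative at $b=\tilde\beta$ whenever $D\neq0$, and the claim follows. Part (c) follows from $Q(\beta)=D(\tilde\beta-\beta)$ and Lemma 2. ∎

### A.4 Proof of Theorem 4

*The search.* Draw uniformly random orthonormal vectors $o_1,\dots,o_{K-1}$ orthogonal to $\mu$ and $Y$. Let $o_0$ be the unit vector along the residual of $Y$ on $\mu$. Report a uniformly random orthonormal basis of

$$\mathrm{span}(\mu,\ o_0\cos\varphi+o_1\sin\varphi,\ o_2,\dots,o_{K-1}),$$

with $\varphi\in[0,\pi/2]$ chosen so that $R^2=R_0$. This is possible with probability tending to one, because the squared cosine between $\mu$ and $Y$ is $h+o_p(1)$. Otherwise take $\varphi=\pi/2$. The exceptional event changes the laws below by $o(1)$ in total variation.

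*(a) Reduction to five statistics.* In every normal model, the law of $(y,Y,Z)$ is invariant under rotations of $\mathbb R^n$ and orthogonal changes of the basis $Z$. Averaging a test over these groups preserves its power function. We may therefore assume that the test depends only on $(y,Y)'P(y,Y)$ and $(y,Y)'M(y,Y)$. When $R^2=R_0$, these matrices are equivalent to

$$X=\big(Y'Y/n,\ \hat\theta,\ \hat\sigma^2,\ \hat\beta^{2SLS},\ \hat u'P\hat u/n\big).$$

Decomposing $e$ orthogonally gives

$$X_2=\theta+\frac{\sigma N_1}{\sqrt B},\qquad X_3=\frac{\sigma^2\chi^2_{n-K-1}}{n-K-1},\qquad X_4=\theta-\frac{\gamma\mu'Y}{A}+\frac{\sigma N_2}{\sqrt A},$$

$$nX_5=\big(\sigma N_3-\gamma\{\mu'\mu-(\mu'Y)^2/A\}^{1/2}\big)^2+\sigma^2\chi^2_{K-2}.$$

Given $Y$, we also have

$$\mu'Y=hY'Y+\{\omega h(1-h)Y'Y\}^{1/2}N_4,\qquad\mu'\mu=\frac{(\mu'Y)^2}{Y'Y}+\omega h(1-h)\chi^2_{n-1}.$$

The standard normal variables $N_j$ and the chi-squared variables are mutually independent and independent of $Y$. The centre of $X$ is

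$$\psi=\big(\omega,\ \theta,\ \sigma^2,\ \theta-\gamma h/R_0,\ \gamma^2\omega h(1-h/R_0)+\sigma^2K/n\big).$$

*The limit experiment.* We claim that $\sqrt n(X-\psi)$ converges in total variation to $N(0,\Lambda)$, where $\Lambda$ is nonsingular and is the same for all nearby sequences. The first coordinate is a standardized chi-squared variable, so it converges in total variation.

Fix its value, which fixes $A$ and $B$. The other four coordinates are then a sum of two independent vectors. The first is built from $(N_1,\chi^2_{n-K-1},N_2,\chi^2_{K-2})$ and converges in total variation to a nonsingular normal law. The second is built from $(N_3,N_4,\chi^2_{n-1})$. By the delta method, it converges weakly to a possibly degenerate normal law, whose mean is linear in the fixed value and whose covariance does not depend on it.

Convolution with a normal density turns weak convergence into convergence in total variation. Integrating over the first coordinate proves the claim.

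*The bound.* We have $Q(b)/n=q_b(X)$, where

$$q_b(x)=x_5-x_3K/n+R_0x_1(x_4-x_2)(x_4-b),\qquad q_b(\psi)=\gamma\omega h(b-\beta).$$

Let $d=\lim\nabla q_\beta(\psi)$. Theorem 3 and the delta method give $d'\Lambda d=v$. Also $\sqrt n\,q_{b_n}(\psi)=\tau$, where $\tau=t\,\mathrm{sign}(\gamma)\sqrt v$.

Put $w=-\tau\Lambda d/v$. Since $q_b$ has slope one in $x_5$, we can choose $\psi^\circ=\psi+(w+o(1))/\sqrt n$ with $q_{b_n}(\psi^\circ)=0$ exactly.

The vector $\psi$ determines $(\omega,\theta,\sigma^2,\gamma h,\gamma^2h)$ through a smooth invertible map. Because $\sqrt n\,h\to\infty$, a change of order $n^{-1/2}$ alters $\gamma h$ and $\gamma^2h$ by factors $1+o(1)$. So $\psi^\circ$ belongs to a nearby normal model, and its coefficient is $b_n$.

Under that model $\sqrt n(X-\psi)$ tends in total variation to $N(w,\Lambda)$, and $w'\Lambda^{-1}w=t^2$. The Neyman–Pearson lemma gives the bound. By the proof of Theorem 3, $|D|(\tilde\beta-b_n)/\sqrt{\hat v(b_n)}$ tends to $N(0,1)$ under nearby null sequences and to $N(-t,1)$ under the true model. The bound is therefore attained.

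*(b)* Put $\tau=\delta_n/\sqrt n=o(h)$ and

$$\mu^\circ=a_0(\mu+\tau Y),\qquad a_0=\frac{h+\tau}{h+2\tau h+\tau^2}\to1.$$

This choice makes $\mu^\circ$ and $V^\circ=Y-\mu^\circ$ uncorrelated, hence independent. Both are independent of $e$. By (2),

$$y=(\theta+\gamma\tau)Y-(\gamma/a_0)\mu^\circ+e.$$

The same data therefore follow a model with normal errors, pool $\mu^\circ$ and coefficient

$$\beta^\circ=\theta+\gamma\tau-\gamma/a_0=\beta+\frac{\gamma\tau(1-h)}{h+\tau}.$$

The matrix $Z$ is a function of $(Y,\mu^\circ,\xi)$, so it is the result of a search in this model. Finally, $\|\mu^\circ\|^2=s_n(1+o_p(1))$, $\|M\mu^\circ\|=a_0\tau\|MY\|=O_p(\delta_n)$ and $|\beta^\circ-\beta|\asymp\sqrt n\,\delta_n/s_n$.

For the last assertion, suppose an estimator has error $o_p(\rho_n)$ throughout. Along a subsequence with $\delta_n\ge1$, this contradicts (b). Along one with $\delta_n\le1$, it yields a test with size tending to zero and power tending to one, contradicting (a). ∎

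### A.5 Proof of Theorem 5

Let $\omega=\mathrm{Var}(Y_i)$, $z=W'Y/\|Y\|$ and $m=\|Y\|\pi/\omega$. Then $\|m\|^2=(s_n/\omega)(1+o_p(1))$. Given $Y$, we have $z\sim N(m,I-\pi\pi'/\omega)$, so $\|z\|^2=O_p(n)$.

**Lemma 4.** *If $s_n\to\infty$, then:*

1. *$m_{\mathcal I}'z_{\mathcal I}\ge\|m_{\mathcal I}\|^2-O_p(\|m\|)$;*
2. *$\|m\|^2/\|m_{\mathcal I}\|^2=O_p(1)$;*
3. *$m_{\mathcal I}'z_{\mathcal I}-\|m_{\mathcal I}\|^2=O_p(\sum_j|m_j|)$.*

*Proof.* The conditional density of $z$ is at most $(\omega/\sigma_V^2)^{1/2}$ times the $N(m,I)$ density. We may therefore assume $z=m+\nu$ with $\nu\sim N(0,I)$. Write $\mathcal I=\{j:|z_j|\ge\hat\tau\}$.

For (1), let $U(\tau)=\sum_jm_j\nu_j1\{|z_j|\ge\tau\}$. For every $\tau\ge0$,

$$EU(\tau)=\sum_jm_j\{\phi(\tau-m_j)-\phi(\tau+m_j)\}\ge0.$$

Symmetrize with independent signs. Given $z$, the symmetrized process consists of partial sums taken in decreasing order of $|z_j|$. Doob's inequality then gives $E\sup_\tau|U(\tau)-EU(\tau)|\le4\|m\|$. Evaluate at $\hat\tau$.

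For (2), $K\hat\tau^2\le\|z\|^2$ shows that $\hat\tau=O_p(1)$. For fixed $\tau$, the sum $\sum_jm_j^21\{|z_j|\ge\tau\}$ has mean at least $2\Phi(-\tau)\|m\|^2$. Its variance is at most $\sum_jm_j^4\Pr(|z_j|<\tau)=O(\|m\|^2)$. Apply Chebyshev's inequality.

For (3), bound the difference by $\sum_j|m_j\nu_j|$. ∎

*Proof of Theorem 5.* Put $\ell=\|M_Yy\|$ and $E=(Y/\|Y\|,\ M_Yy/\ell)$, and define

$$C=Z'(I-EE')Z,\qquad H=E'ZC^{-1}Z'E.$$

Woodbury's identity gives $E'ME=(I+H)^{-1}$. Since $Y'Mr=0$, the coordinates of $r$ in the basis $E$ are $\ell\,(H_{12}/(1+H_{22}),\,1)$. Therefore

$$D=\frac{\|Y\|\ell H_{12}}{1+H_{22}},\qquad J=\frac{D^2}{Y'Y}+\frac{\ell^2(H_{22}-k)}{1+H_{22}},\qquad\frac AB=\frac{H_{11}+\det H}{1+H_{22}},$$

and so

$$\tilde\beta-\hat\beta^{OLS}=\frac{\ell}{\|Y\|}\frac{H_{22}-k}{H_{12}},\qquad f_n^*=\frac{H_{12}^2}{(H_{11}+\det H)(H_{22}-k)}.\tag{5}$$

Let $\eta=\gamma\sigma_V^2/\omega$, $e_0=u-\eta Y$ and $\sigma_0^2=\mathrm{Var}(e_{0i})$. Then $e_0$ is independent of $Y$, $\hat\beta^{OLS}-\beta=\eta+o_p(1)$ and $\ell^2=n\sigma_0^2(1+o_p(1))$.

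Given $(Y,y)$, the rows of $W$ are independent normal vectors. Their means are $(Y_i/\omega-\eta e_{0i}/\sigma_0^2)\pi$ and their covariance is $\Gamma=\{I+\pi\pi'/\mathrm{Var}(V_i\mid u_i)\}^{-1}$. Hence the submatrix $\Gamma_{\mathcal I}$ has bounded inverse, and $\Gamma_{\mathcal I}^{-1}\pi_{\mathcal I}=g_0\pi_{\mathcal I}$ with $1\le g_0=O(1)$.

The set $\mathcal I$ depends only on $z$. Given $(Y,y,z)$, the first column of $Z'E$ is therefore $z_{\mathcal I}$, and the second is $N(\lambda\pi_{\mathcal I},\Gamma_{\mathcal I})$ with $\lambda=-\eta\ell/\sigma_0^2$. Independently of that column, $C$ is Wishart with $n-2$ degrees of freedom and scale $\Gamma_{\mathcal I}$.

By Theorem 3.2.11 of Muirhead (1982), conditionally also on $Z'E$, the matrix $H^{-1}$ is Wishart with $n-K$ degrees of freedom and scale $(E'Z\Gamma_{\mathcal I}^{-1}Z'E)^{-1}$. Since $\|Z'E\|^2=O_p(n)$, it follows that

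$$\begin{aligned}(n-K)H_{11}&=z_{\mathcal I}'\Gamma_{\mathcal I}^{-1}z_{\mathcal I}+O_p(\sqrt n),\\(n-K)H_{12}&=g_0\lambda\,\pi_{\mathcal I}'z_{\mathcal I}+O_p(\sqrt n),\\(n-K)(H_{22}-k)&=g_0\lambda^2\|\pi_{\mathcal I}\|^2+O_p(\sqrt n).\end{aligned}\tag{6}$$

(a) Here $\|\pi\|\to0$, so $H_{12}=o_p(1)$, $D=o_p(n)$ and $F=\|z_{\mathcal I}\|^2/K+o_p(1)$. The norm $\|z_{\mathcal I}\|$ is a 1-Lipschitz function of $z$, and $z$ is within $o_p(\sqrt n)$ of a standard normal vector. The law of large numbers gives the limit of $F$. That limit exceeds one, so $A-kB$ has exact order $n$. By (3),

$$\hat\beta^{B2SLS}-\hat\beta^{OLS}=\frac{D}{A-kB}-\frac{D}{Y'Y}=o_p(1).$$

(b) We have $f_n=(n\omega/Y'Y)\|m_{\mathcal I}\|^2/m_{\mathcal I}'z_{\mathcal I}$. Parts (1) and (2) of Lemma 4 show that $0<f_n\le1+o_p(1)$ with probability tending to one. Since $s_n/\sqrt n\to\infty$, they also show that the leading terms in the last two lines of (6) dominate their remainders. The same holds in the first line, because $\|z_{\mathcal I}\|^2\ge(K/N)\|z\|^2$.

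Substitution in (5) gives $\tilde\beta-\hat\beta^{OLS}=-\eta f_n(1+o_p(1))$. Since $\det H\ge0$, Cauchy–Schwarz gives

$$0<f_n^*\le\frac{(\pi_{\mathcal I}'\Gamma_{\mathcal I}^{-1}z_{\mathcal I})^2(1+o_p(1))}{(z_{\mathcal I}'\Gamma_{\mathcal I}^{-1}z_{\mathcal I})(\pi_{\mathcal I}'\Gamma_{\mathcal I}^{-1}\pi_{\mathcal I})}\le1+o_p(1).$$

(c) With $o(s_n)$ nonzero entries, $\sum_j|m_j|=o_p(\|m\|^2)$. Parts (2) and (3) of Lemma 4 give $f_n\overset p\to1$. ∎

## References

Angrist, J. D. and B. Frandsen (2022). Machine labor. *Journal of Labor Economics* 40, S97–S140.

Angrist, J. D., G. W. Imbens and A. B. Krueger (1999). Jackknife instrumental variables estimation. *Journal of Applied Econometrics* 14, 57–67.

Angrist, J. D. and A. B. Krueger (1995). Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics* 13, 225–235.

Barry, C. et al. (2021). Exploiting collider bias to apply two-sample summary data Mendelian randomization methods to one-sample individual level data. *PLoS Genetics* 17, e1009703.

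Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica* 62, 657–681.

Belloni, A., D. Chen, V. Chernozhukov and C. Hansen (2012). Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica* 80, 2369–2429.

Bi, N., H. Kang and J. Taylor (2020). Inferring treatment effects after testing instrument strength in linear models. arXiv:2003.06723.

Chao, J. C. and N. R. Swanson (2005). Consistent estimation with a large number of weak instruments. *Econometrica* 73, 1673–1692.

Doko Tchatoka, F. and J.-M. Dufour (2020). Exogeneity tests, incomplete models, weak identification and non-Gaussian distributions. *Journal of Econometrics* 218, 390–418.

Fan, J. and J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society B* 70, 849–911.

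Fieller, E. C. (1954). Some problems in interval estimation. *Journal of the Royal Statistical Society B* 16, 175–185.

Hahn, J. and J. Hausman (2002). A new specification test for the validity of instrumental variables. *Econometrica* 70, 163–189.

Hall, A. R., G. D. Rudebusch and D. W. Wilcox (1996). Judging instrument relevance in instrumental variables estimation. *International Economic Review* 37, 283–298.

Hansen, C., J. Hausman and W. Newey (2008). Estimation with many instrumental variables. *Journal of Business & Economic Statistics* 26, 398–422.

Hausman, J. A. (1978). Specification tests in econometrics. *Econometrica* 46, 1251–1271.

Huang, Z., C. Wang and J. Yao (2023). A specification test for the strength of instrumental variables. arXiv:2302.14396.

Langsrud, Ø. (2005). Rotation tests. *Statistics and Computing* 15, 53–60.

Lee, Y. and R. Okui (2012). Hahn–Hausman test as a specification test. *Journal of Econometrics* 167, 133–139.

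Ma, X., J. Wang and C. Wu (2023). Breaking the winner's curse in Mendelian randomization: Rerandomized inverse variance weighted estimator. *Annals of Statistics* 51, 211–232.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. *Review of Economic Studies* 89, 2663–2686.

Mossel, E., R. O'Donnell and K. Oleszkiewicz (2010). Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics* 171, 295–341.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Nagar, A. L. (1959). The bias and moment matrix of the general $k$-class estimators of the parameters in simultaneous equations. *Econometrica* 27, 575–595.

Stock, J. H. and M. Yogo (2005). Testing for weak instruments in linear IV regression. In *Identification and Inference for Econometric Models*, 80–108. Cambridge University Press.

Wu, D.-M. (1973). Alternative tests of independence between stochastic regressors and disturbances. *Econometrica* 41, 733–750.
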